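# Trading Search for Label in Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many SEARCH queries an active learner needs when its LABEL budget is fixed. For nested classes and arbitrary noise, Beygelzimer, Hsu, Langford and Zhang use $\tilde O(d\theta\rho^2)$ labels, where $d$ is the dimension, $\theta$ is the disagreement coefficient, and $\rho=1+\nu/\epsilon$ compares the optimal error to the target excess error. We lower this to $\tilde O(d(\theta\rho+\rho^2)^{1-1/d})$ with the same order of SEARCH queries, and all the way to $\tilde O(d)$ with more. A lower bound matches the whole tradeoff, up to logarithmic factors in LABEL and a constant factor in the number of additional SEARCH queries.

## 1 Introduction

An active learner with a LABEL oracle chooses unlabeled examples and pays to see their labels. Two things make this expensive. The first is rarity: finding a single point of a short target interval can take $\Omega(1/\epsilon)$ labels (Dasgupta, 2005). The second is noise: when the best error rate is $\nu$, reaching error $\nu+\epsilon$ in VC dimension $d$ can take $\Omega(d\nu^2/\epsilon^2)$ labels (Kääriäinen, 2006; Beygelzimer et al., 2009).

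Beygelzimer et al. (2016) introduced a second oracle, SEARCH, which returns an example misclassified by an entire version space. They consider nested classes whose best hypothesis lies at an unknown level $k^*$. With $\rho=1+\nu/\epsilon$, their strongest guarantees (Theorems 2 and 3 there) are
$$k^*+O(\log(d/\epsilon))\ \text{ SEARCH queries}\qquad\text{and}\qquad \tilde O(d\theta\rho^2)\ \text{ LABEL queries}.$$
Counterexamples can make the disagreement coefficient $\theta$ small, but the algorithms then pay for the remaining rarity and noise entirely in labels. Can SEARCH pay for these too? At what rate?

We answer both questions. For $b\ge1$, let
$$\Psi_1(b)=\Big(1-\frac{\log b}{\log\theta}\Big)_{+}\log\frac1\epsilon,\qquad \Psi(b)=\Psi_1(b)+\Big(\log\frac{\rho(\theta+\rho)}{b}\Big)_+ .$$
We show that $\tilde O(db)$ labels and $k^*+O(\log(1/\epsilon)+d\Psi(b))$ SEARCH queries suffice. We also show that the term $d\Psi(b)$ is necessary, up to logarithmic factors in $b$. Some points on this curve are:

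| SEARCH | LABEL |
|---|---|
| $k^*+\lceil\log(1/\epsilon)\rceil$ | $\tilde O(d(\theta\rho+\rho^2))$ |
| $k^*+O(\log(1/\epsilon))$ | $\tilde O(d(\theta\rho+\rho^2)^{1-1/d})$ |
| $k^*+O(\log(1/\epsilon)+d\log\rho)$ | $\tilde O(d\theta)$ |
| $k^*+O((1+ad)\log(1/\epsilon))$, $a\in[0,1]$ | $\tilde O(d(\theta\rho+\rho^2)^{1-a})$ |

**Related work.** The closest work is Beygelzimer et al. (2016). Our outer loop follows their SEABEL and A-LARCH algorithms. It verifies a version space with SEARCH before inferring labels from it, and it uses optimality of the target to bound the target's empirical error.

For LABEL alone and a single class, Hanneke (2025) removed $\theta$ from the term $d\nu^2/\epsilon^2$. We borrow his idea of isolating a small noisy region and predicting separately on it. For a known class, the label bound in the first row of the table can also be reached by running his algorithm inside a disagreement region. At the other extreme, learning without labels follows from a halving argument of Kontonis et al. (2024). Our contribution is the curve between these ends, for unknown $k^*$, and the proof that it is optimal.

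Bshouty et al. (1993) trade equivalence queries for membership queries in exact learning. Bressan et al. (2022) combine label and seed queries for classes with a margin. Both settings are noiseless, and both allow queries that are unavailable here. Seed queries are class-conditional queries (CCQ; Balcan and Hanneke, 2012), whose answer must come from a set chosen by the learner. We show that SEARCH can be as weak as the yes/no queries of Kulkarni et al. (1993). This separates it from CCQ and answers a question of Beygelzimer et al. (2016).

**Organization.** Section 2 fixes the model, and Section 3 measures the value of one SEARCH query. Section 4 gives the tradeoff without noise. Section 5 gives the general tradeoff and the lower bound. Subroutines and the remaining proofs are in the appendices.

## 2 Definitions and Setting

Let $\mathcal D$ be a distribution on $\mathcal X\times\{-1,+1\}$. The learner draws independent examples with hidden labels, and LABEL reveals the label of a drawn example. The classes $H_0\subseteq H_1\subseteq\cdots$ have finite VC dimensions $d_k$. The target $h^*\in H_{k^*}$ is an arbitrary minimizer of $\operatorname{err}(h)=\Pr[h(x)\ne y]$ over $\bigcup_kH_k$, and $\nu=\operatorname{err}(h^*)$.

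For $V\subseteq H_k$, SEARCH$(V)$ returns some $(x,h^*(x))$ with $h(x)\neq h^*(x)$ for all $h\in V$. If there is none, it returns $\bot$. Its choice among valid answers is arbitrary and may depend on the interaction so far.

Let $\operatorname{Dis}(V)$ be the set of points where two members of $V$ differ. The disagreement coefficient (Hanneke, 2007) is
$$\theta_V(r)=\sup_{h\in V,\ r'\ge r}\frac{\Pr[\operatorname{Dis}(\{h'\in V:\Pr[h'\ne h]\le r'\})]}{r'} .$$

Logarithms are base 2, and we assume $\epsilon\le1/8$ and $\delta\le1/2$. Put $\lambda=\lceil\log(1/\epsilon)\rceil$. For a label budget $L$, put $\ell=\log(L/(\epsilon\delta))$.

Let $D_k$ be the least power of two that is at least $d_k+\log((k+2)/\delta)$, and let $d=D_{k^*}$. For a power of two $D\ge D_0$, let $H^D$ be the largest class $H_k$ with $D_k\le D$. Thus $h^*\in H^D$ whenever $D\ge d$.

The absolute constants $c,c_1,C_1,C$ are sufficiently large integers, chosen in that order. The notation $\tilde O$ hides powers of $\ell$.

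## 3 The Relative Power of the Two Oracles

SEARCH can check many labels at once. To *test* a labeled set $A$ at level $D$, call SEARCH on the set of hypotheses in $H^D$ consistent with $A$. The test *passes* if that set is nonempty and the answer is $\bot$. A passed test always proves that $h^*$ agrees with $A$. If $D\ge d$, the converse holds too, and we call the test *exact*.

The next proposition uses the prefix argument of Kontonis et al. (2024).

**Proposition 1.** *Let $t\ge1$ be an integer, and let $P$ be a distribution on $\mathcal X$ that the learner can sample. There is a procedure that makes $O(Dt)$ tests and returns $\hat h\in H^D$. If $D\ge d$, then $P(\hat h\ne h^*)\le2^{-t}$ with probability at least $1-\delta/100$.*

*Proof.* Draw $cDt2^t$ points. The class $H^D$ has $2^{O(Dt)}$ labelings of them.

While several labelings remain, go through the points in order. Give each point the majority label among the labelings that agree with the choices so far. Stop when at most half of the remaining labelings agree with the prefix. More than a quarter still agree, so testing the prefix discards at least a quarter, whatever the answer.

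With exact tests, the last labeling is that of $h^*$. Fact 1(ii) in Appendix A gives the error bound. ∎

This uses one bit of each answer. A counterexample may seem to be worth much more, but in the worst case it is not.

**Proposition 2.** *Let $\mathcal C$ be a class on a finite domain $\mathcal X_0$. For each $g\in\mathcal C$, let $\mathcal D_g$ be a distribution on $\mathcal X_0\times\{-1,+1\}$ for which $g$ is optimal in $\mathcal C$. For every $s$, there is a finite class $H$ on a larger domain with these properties.*

1. *Its restriction to $\mathcal X_0$ is $\mathcal C$, and $\operatorname{VC}(H)\le\operatorname{VC}(\mathcal C)+2$.*
2. *Suppose a randomized learner with $L$ LABEL and $s$ SEARCH queries reaches excess error $\epsilon$ with probability at least $1/2$, whenever the distribution is $\mathcal D_g$ and $h^*\in H$ extends $g$. Then a learner with $L$ LABEL queries alone does so with probability at least $2^{-s-2}$ on every $\mathcal D_g$.*

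The proof is in Appendix D.

For example, take the singletons on $N=\lfloor1/(2\epsilon)\rfloor$ equally likely points, without noise. One CCQ, asking for a positive example in a large sample, finds the target. With $L$ labels alone, the success probability for a random target is at most $(L+1)/N$. So on a class of VC dimension at most 3, SEARCH needs $\log(N/(L+1))-2$ queries where CCQ needs one. This is $\Omega(\log(1/\epsilon))$ even with $\epsilon^{-0.99}$ free labels. Conversely, without noise, binary search simulates a CCQ on $n$ points with $1+\lceil\log n\rceil$ exact tests.

## 4 Realizable Case

### 4.1 Combining LABEL and SEARCH

Call a label assigned to a drawn example $(x,y)$ *faithful* if it equals $y$ or $h^*(x)$. Our algorithm, BARTER, obtains labels from a subroutine FILL, described in Appendix B. FILL takes batches of examples and always returns faithful labels, using tests to stay within the label budget.

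The tolerance $\tau$ is $0$ in this section and $\sqrt c\,\lambda$ in the next.

> **Algorithm 1: BARTER.** Input: $\epsilon,\delta$, label budget $L$, tolerance $\tau$.
>
> Let $F$ be the set of all classifiers, $D=D_0$, and $\Delta_0=\mathcal X$. For each epoch $i=1,\dots,\lambda$, start with an empty sample $T$ and do the following.
>
> 1. Extend $T$ by fresh draws to size $c\lambda D2^i$. New points outside $\Delta_{i-1}$ receive the common label of $V_{i-1}$. New points inside it go to FILL as one batch.
> 2. If every $h\in H^D$ makes more than $D$ mistakes on $T$, double $D$ and go to Step 1.
> 3. Remove from $F$ all classifiers with more than $\tau D$ mistakes on $T$. Let $k$ be least with $H_k\cap F\neq\emptyset$. If $D_k>D$, double $D$ and go to Step 1.
> 4. Call SEARCH$(H_k\cap F)$. If it returns an example, remove from $F$ all classifiers that mislabel it and go to Step 1. Otherwise set $V_i=H_k\cap F$ and $\Delta_i=\operatorname{Dis}(V_i)$, and end the epoch.
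>
> Return any $h\in V_\lambda$.

An epoch ends only on the answer $\bot$, so $V_i$ agrees with $h^*$ outside $\Delta_i$. All labels in $T$ are therefore faithful.

As in Beygelzimer et al. (2016), the relevant disagreement coefficients are those of the version spaces actually visited. For $\theta\in[2,1/\epsilon]$, call a run *$\theta$-bounded* if every $V_i$ it produces has $\theta_{V_i}(2\nu+2\epsilon)\le\theta$. We will see that $V_i\subseteq H_{k^*}$ with high probability. Hence $\theta=\max\{2,\theta_{H_{k^*}}(2\nu+2\epsilon)\}$ is always a valid choice, for their bounds and for ours.

**Theorem 1.** *Assume $\nu=0$. Fix $\theta\in[2,1/\epsilon]$ and $b\ge1$. Run BARTER with $\tau=0$ and $L\ge Cdb\ell^5$. With probability at least $1-\delta$, if the run is $\theta$-bounded, then it returns a hypothesis of error at most $\epsilon$. It draws $O(d\lambda^2/\epsilon)$ unlabeled examples and makes at most*
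$$\min\{L,\ O(\theta d\lambda^2)\}\ \text{ LABEL queries}\qquad\text{and}\qquad k^*+O(\lambda+d\Psi_1(b))\ \text{ SEARCH queries}.$$

The algorithm is not told $k^*$, $d$, $\theta$ or $b$.

**Examples.** Taking $b=\theta^{1-1/d}$ gives $\tilde O(d\theta^{1-1/d})$ labels with $k^*+O(\log(1/\epsilon))$ SEARCH queries.

The benefit of seeding is also retained. Let $H_k$ be the unions of at most $k$ intervals, under the uniform distribution on $[0,1]$. Each $V_i$ consists of the unions of $k$ intervals that fit a sample which no union of $k-1$ intervals fits. Each endpoint is then confined to its own gap of that sample, so $\theta_{V_i}\le4k^*$.

### 4.2 Proof of Theorem 1

We allow noise in the next two lemmas so that Section 5 can reuse them. Let $i^*$ be the largest $i\in\{1,\dots,\lambda\}$ with $c^2\lambda2^i\nu\le1$, or $0$ if there is none. If $\nu=0$, then $i^*=\lambda$.

**Lemma 1.** *Let $\theta\in[2,1/\epsilon]$, $b\ge1$ and $L\ge Cdb\ell^5$. With probability at least $1-\delta/10$, the following holds. Consider any initial part of the run, within epochs $1,\dots,i^*$, in which $D\le d$ and FILL receives at most $c_1\theta d\lambda^2$ points. During it, FILL*

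- *makes at most $L$ LABEL queries, and at most one per point;*
- *makes $O(\lambda+d\Psi_1(b))$ tests, and none if $b\ge\theta/2$;*
- *draws $O(d\lambda^2/\epsilon)$ unlabeled examples.*

Lemma 1 is proved in Appendix B.

**Lemma 2.** *Suppose $\tau=\sqrt c\,\lambda$, or $\tau=\nu=0$. With probability at least $1-\delta/5$:*

*(a) $h^*\in F$ throughout, and Step 4 is executed at most $k^*+\lambda$ times.*

*(b) Every $h\in V_i$ has $\Pr[h\ne h^*]\le2^{-i}$. In a $\theta$-bounded run, $\Pr[\Delta_i]\le\theta\max\{2^{1-i},2\nu+2\epsilon\}$.*

*(c) In epochs $1,\dots,i^*$ we have $D\le d$. In a $\theta$-bounded run, FILL receives at most $c_1\theta d\lambda^2$ points in these epochs.*

*Proof.* Regard the draws of each epoch as an infinite independent stream. Fix $i$ and $D$, and consider the first $m=c\lambda D2^i$ examples of stream $i$, with their true labels.

For $h\in H^D$, let $n_+$ count the examples where $h$ is wrong and $h^*$ is right. Let $n_-$ count the reverse, and let $p_+,p_-$ be the corresponding probabilities. Apply Fact 1(ii) with confidence $2^{-10\lambda D}$ and take a union bound over $i$ and $D$. With probability at least $1-\delta/10$, we always have
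$$n_\pm\le2mp_\pm+w,\qquad mp_\pm\le2n_\pm+w,\qquad w=O(\lambda D\log c).$$
Optimality of $h^*$ gives $p_-\le p_+$, so $n_-\le4n_++3w$.

(a) If $\nu=0$, then $h^*$ makes no mistakes. In general, Step 3 is reached only when some $h\in H^D$ makes at most $D$ mistakes on $T$. By faithfulness, each example counted in $n_+$ is one of these mistakes. Also, each mistake of $h^*$ on $T$ is either a mistake of $h$ or is counted in $n_-$. So $h^*$ makes at most $5D+3w\le\sqrt c\,\lambda D$ mistakes and stays in $F$.

It follows that $k\le k^*$. Each counterexample in Step 4 raises $k$, and each $\bot$ ends an epoch.

(b) A hypothesis $h\in V_i$ lies in $H^D$ and differs from $h^*$ on at most $2\tau D$ points of $T$. Therefore
$$m\Pr[h\ne h^*]\le4\tau D+2w\le c\lambda D=m2^{-i}.$$
Thus $V_i$ has diameter at most $2^{1-i}$, which gives the bound on $\Pr[\Delta_i]$.

(c) Take the first $c\lambda d2^i$ examples of each stream $i\le i^*$. The expected total number with $y\neq h^*(x)$ is at most $2d/c$. By Chernoff's bound, there are at most $d$, except with probability $\delta/20$. Then neither Step 2 nor Step 3 doubles $D$ once $D=d$.

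For $0\le i\le i^*$, a $\theta$-bounded run has $\Pr[\Delta_i]\le6\theta2^{-i}$ by (b). Stream $i$ is independent of $\Delta_{i-1}$. So, except with total probability $\delta/20$, the number of its first $c\lambda d2^i$ points in $\Delta_{i-1}$ is at most
$$2c\lambda d2^i\Pr[\Delta_{i-1}]+O(\log(\lambda/\delta))=O(\theta d\lambda).$$
Summing over epochs proves (c). ∎

For Theorem 1, Lemma 2(c) lets us apply Lemma 1 to the whole run. Lemma 2(b) with $i=\lambda$ bounds the error. Adding the costs in Lemmas 1 and 2 gives the remaining bounds. ∎

## 5 Non-Realizable Case

With noise, BARTER identifies $h^*$ outside a region of mass $\tilde O(\theta(\nu+\epsilon))$. Its extension A-BARTER, given in Appendix C, then learns inside that region.

The second stage starts from a rough classifier $f$. It finds a subregion outside which $f$ is nearly as good as $h^*$, and whose mass is comparable to the error of $f$. Proposition 1 then supplies a reference hypothesis close to $h^*$ on the subregion, which lowers the variance of the final comparisons.

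**Theorem 2.** *Fix $\theta\in[2,1/\epsilon]$ and $b\ge1$. Run A-BARTER with inputs $\epsilon,\delta$ and budgets*
$$L\ge Cdb\ell^8,\qquad s\ge C(\lambda+d\Psi(b)).$$
*If $\Psi(b)=0$, then $s=0$ is also allowed. With probability at least $1-\delta$, A-BARTER makes at most $L$ LABEL queries and $k^*+\lambda+s$ SEARCH queries and, if the run is $\theta$-bounded, returns a classifier of error at most $\nu+\epsilon$.*

The proof is in Appendix C. The algorithm is not told $k^*$, $d$, $\nu$, $\theta$ or $b$. With high probability it draws a number of unlabeled examples polynomial in $L$ and $1/\epsilon$.

Already at $s=0$, the label bound improves on A-LARCH by a factor of order $\min\{\theta,\rho\}$, apart from logarithms. Our logarithmic factor is larger than theirs, and our output need not belong to any $H_k$.

### 5.1 A Matching Lower Bound

**Theorem 3.** *Let $d\ge1$ and $s\ge0$ be integers. Let $b\ge1$, $\theta\ge2$, $\nu\ge0$ and $\epsilon>0$ satisfy $\theta(\nu+\epsilon)\le1/4$. Suppose*
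$$s+2<\frac dC\,\Psi\big(2^{13}\,b\log(1/\epsilon)\big).$$
*Then there are a finite class $H$ of VC dimension at most $d+2$ and a marginal with $\theta_H(2\nu+2\epsilon)\le\theta$ such that the following holds. For every randomized learner making at most $db$ LABEL and $s$ SEARCH queries, there are a distribution with this marginal, a target of error $\nu$, and a valid SEARCH oracle for which its error exceeds $\nu+\epsilon$ with probability more than $1/2$.*

The proof is in Appendix D. Theorem 2 applies to these instances with $H_k=H$ for all $k$. So for constant $\delta$, the term $d\Psi(b)$ is optimal at every label budget of at least $d$ and every noise level in this range, up to a constant factor and a polylogarithmic change in $b$. We do not claim that the additive term $k^*+O(\lambda)$ is optimal.

## 6 Discussion

SEARCH can replace the labels spent on rarity and on noise, and $d\Psi(b)$ is the worst-case price of doing so.

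The hard classes of Proposition 2 are artificial: the oracle answers with uninformative points of probability zero. For which natural classes is a counterexample worth more than one bit? Our algorithms also maintain weights on exponentially many hypotheses. Can the same tradeoff be reached with polynomially many calls to an empirical risk minimizer?

## References

- M.-F. Balcan and S. Hanneke. Robust interactive learning. *COLT*, 2012.
- A. Beygelzimer, S. Dasgupta, and J. Langford. Importance weighted active learning. *ICML*, 2009.
- A. Beygelzimer, D. Hsu, J. Langford, and C. Zhang. Search improves label for active learning. *NIPS*, 2016.
- M. Bressan, N. Cesa-Bianchi, S. Lattanzi, A. Paudice, and M. Thiessen. Active learning of classifiers with label and seed queries. *NeurIPS*, 2022.
- N. Bshouty, S. Goldman, T. Hancock, and S. Matar. Asking questions to minimize errors. *COLT*, 1993.
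- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.
- S. Dasgupta. Coarse sample complexity bounds for active learning. *NIPS*, 2005.
- P. Erdős and A. Hajnal. On chromatic number of graphs and set-systems. *Acta Math. Acad. Sci. Hungar.*, 1966.
- S. Hanneke. A bound on the label complexity of agnostic active learning. *ICML*, 2007.
- S. Hanneke. Agnostic active learning is always better than passive learning. *NeurIPS*, 2025.
- T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.
- M. Kääriäinen. Active learning in the non-realizable case. *ALT*, 2006.
- V. Kontonis, M. Ma, and C. Tzamos. Active learning with simple questions. *COLT*, 2024.
- S. Kulkarni, S. Mitter, and J. Tsitsiklis. Active learning using arbitrary binary valued queries. *Machine Learning*, 1993.
- N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.
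- V. Vapnik. *Estimation of Dependences Based on Empirical Data*. Springer, 1982.
- V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.

## A Basic Facts Used in Proofs

**Fact 1** (Vapnik and Chervonenkis, 1971; Vapnik, 1982). *Consider a family of events and $m$ independent draws.*

*(i) If its VC dimension is at most $D\le m$, it has at most $(em/D)^D$ behaviors on $m$ points.*

*(ii) If its VC dimension is at most $D$, then with probability at least $1-\delta'$, every event of probability $p$ that occurs $n$ times satisfies $n\le2mp+w$ and $mp\le2n+w$. Here $w=O(D\log(2+m/D)+\log(1/\delta'))$.*

*(iii) If it has at most $\Pi$ behaviors on any $2m$ points, then with probability at least $1-\delta'$, all empirical frequencies are accurate to $O(\sqrt{\log(2\Pi/\delta')/m})$.*

We also use the Chernoff and Bernstein inequalities. In particular, a sum of independent indicators with mean $\mu$ is at least $a$ with probability at most $(e\mu/a)^a$. The usual measurability conditions are assumed.

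## B The Subroutine FILL

### B.1 Description of FILL

FILL uses a greedy ordering in the style of Hegedüs (1995) and the soft penalties of Littlestone and Warmuth (1994).

As long as the number of points received, including the current batch, is at most $L/2$, FILL sends every point to LABEL. After that, it maintains a guess $G$ of $d$, initially $D_0$.

For each new guess, FILL draws $c^3\lambda^22^\lambda G$ fresh unlabeled points. It chooses $\mathcal C\subseteq H^G$ with one hypothesis for each behavior on them, so $\log|\mathcal C|=O(G\lambda)$. Each member starts with weight 1, and weights persist across batches. Put
$$\beta=8^{-\lambda},\qquad B_G=\max\{1,\lfloor L/(c_1G\lambda\ell^2)\rfloor\}.$$

A batch is labeled in *steps*. Each step first orders the points that are still unlabeled. Starting from $\mathcal C_0=\mathcal C$, let $x_j$ be a remaining point whose minority label has the largest weight in $\mathcal C_{j-1}$. Its *prediction* is the weighted majority label in $\mathcal C_{j-1}$. Let $\mathcal C_j$ be the part of $\mathcal C_{j-1}$ that agrees with this prediction.

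Cut the ordering into consecutive blocks of $B_G$ points, the last possibly shorter. All tests below are at level $G$.

1. Query LABEL on block 1. If it is the only block, stop. If some answer differs from its prediction, put $u=1$ and go to item 4.
2. Test the predictions on all other blocks together. If the test passes, adopt them and stop.
3. By doubling and then bisection, find $u\ge2$ such that the predictions on blocks $2,\dots,u-1$ pass and those on blocks $2,\dots,u$ fail. Adopt the former and query LABEL on block $u$.
4. Spare a hypothesis if it agrees with all labels assigned on blocks $1,\dots,u$, provided that these labels differ from the predictions somewhere. Multiply all other weights by $\beta$. If the total weight is now below $\beta^G$, double $G$.

A step that stops in item 1 or 2 is *closing*, since it finishes the batch. Adopted labels have passed a test, so all assigned labels are faithful, whether or not the guess is right.

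### B.2 Proof of Lemma 1

If $b\ge\theta/2$, then $c_1\theta d\lambda^2\le L/2$ and FILL only calls LABEL. So assume $t:=\log(\theta/b)>1$ and $i^*\ge1$.

**The guess never exceeds $d$.** Regard the sample for $G=d$ as drawn in advance, and let $\bar h\in\mathcal C$ represent $h^*$. By Fact 1(ii), except with probability $\delta/20$,
$$\Pr[\bar h\ne h^*]\le1/(c^2\lambda2^\lambda).$$

Call an example *bad* if $y\ne h^*(x)$ or $\bar h(x)\ne h^*(x)$. All points under consideration lie among the first $c\lambda d2^i$ of a stream $i\le i^*$. The expected number of bad examples among these is at most $4d/c$. So there are at most $d$, except with probability $\delta/20$.

When $G=d$, tests are exact. If a non-closing step labels no bad example, then its labels agree with both $h^*$ and $\bar h$, and they differ from the predictions in block $u$. Hence $\bar h$ is spared. Each example is labeled once, so $\bar h$ keeps weight at least $\beta^d$, and $G$ is not doubled.

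This bounds the number of unlabeled draws. It also gives $B_G\ge B:=b\lambda^2\ge9$ for every guess used.

**Progress.** Let $W$ be the total weight before a step, and put $E_j=\mathcal C_{j-1}\setminus\mathcal C_j$. The minority weight at a point cannot grow when hypotheses are removed. So the weights of $E_1,E_2,\dots$ are nonincreasing. Also, $\mathcal C_j$ weighs at least as much as $E_j$. Therefore $E_j$ weighs at most $W/(j+1)$.

For a non-closing step, put $a=(u-1)B_G$. The first $a$ assigned labels match their predictions, so any spared hypotheses lie in a single $E_j$ with $j>a$. The new total weight $W'$ satisfies
$$\beta\le W'/W\le\beta+1/(a+2)\le3/4.\tag{1}$$
During one guess, the total weight starts at $|\mathcal C|$ and stays at least $\beta^{G+1}$. Thus
$$\sum_{\text{non-closing steps with guess }G}\log(W/W')=O(G\lambda).\tag{2}$$
Over all guesses, this sum is $O(d\lambda)$.

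**LABEL queries.** There is at most one batch per epoch and one per doubling of $D$. So there are at most $\lambda+\log d\le2\ell$ closing steps. By (1) and (2), guess $G$ has $O(G\lambda)$ other steps.

Each step uses at most $2B_G$ labels, so each guess uses $O(L/(c_1\ell))$. There are at most $\ell$ guesses, and together they use at most $L/2$ labels.

**Tests.** A closing step uses at most one test, and a step with $u=1$ uses none. Any other step has $a\ge B$ and uses $O(\log u)=O(\log(2a/B))$ tests.

Put $\Theta=\theta\lambda^2$. Then $\Theta/B=2^t$ and $\beta\le1/\Theta$.

If $a\le\Theta$, then (1) gives $W/W'\ge a/2$, and so $\log(2a)\le2\log(W/W')$. Since $\log(2a/B)/\log(2a)$ increases with $a$,
$$\log\frac{2a}B\le\frac{t+1}{\log(2\Theta)}\log(2a)\le\frac{2(t+1)}{\log\theta}\log\frac W{W'} .$$
By (2), these steps cost $O(td\lambda/\log\theta)$ tests in total.

If $a>\Theta$, then $\log(2a/B)=t+1+\log(a/\Theta)\le(t+1)a/\Theta$. The values of $a$ sum to at most $c_1d\Theta$, so these steps cost $O(td)$ tests.

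Finally, $\Psi_1(b)=t\log(1/\epsilon)/\log\theta\ge t>1$. The total is $O(\lambda+d\Psi_1(b))$. ∎

## C A-BARTER

### C.1 Description of A-BARTER

The second stage uses a subroutine FINISH, constructed in Sections C.3 and C.4.

**Lemma 3.** *Let $Q$ be a distribution from which the learner can draw and label examples. FINISH takes a classifier $f$, a power of two $D\ge D_0$, an integer $t\ge0$, and numbers $\alpha\le1/10$ and $\eta\ge\alpha$ with $\log(1/(\alpha\delta))\le\ell$. Put $M=1/\alpha+\eta^2/\alpha^2$.*

*FINISH makes at most $C_1Dt$ tests and $C_1D\ell^72^{-t}M$ LABEL queries. If $D\ge d$ and $\operatorname{err}_Q(f)\le\eta$, then with probability at least $1-\delta/4$, its output has $Q$-error at most $\operatorname{err}_Q(h^*)+10\alpha$.*

> **Algorithm 2: A-BARTER.** Input: $\epsilon,\delta,L,s$.
>
> 1. Run BARTER with budget $L/2$ and $\tau=\sqrt c\,\lambda$. Interrupt it before it exceeds $L/2$ labels or $s/2$ tests, or if $D$ or $G$ exceeds $L$. Let $V$ be the last $V_i$ produced and $\Delta=\operatorname{Dis}(V)$. If there is none, let $\Delta=\mathcal X$.
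> 2. Write $z=\Pr[\Delta]$. From $O(\epsilon^{-1}\log(1/\delta))$ unlabeled draws, compute an estimate $\bar z$ that satisfies $z\le\bar z\le\min\{1,4z+\epsilon/2\}$ with high probability. If $\bar z\le\epsilon$, return a member of $V$. Otherwise let $Q=\mathcal D(\cdot\mid x\in\Delta)$ and $\alpha=\epsilon/(10\bar z)$.
> 3. Label $\lfloor L/4\rfloor$ draws from $Q$. Choose $k$ and $f\in H_k$ to minimize $2\,\widehat{\operatorname{err}}(f)+cD_k\ell/L$. Let $\eta$ be the larger of this minimum and $\alpha$.
> 4. Choose the largest power of two $D\in[D_0,L]$ for which some $t$ makes the bounds of Lemma 3 at most $s/2$ tests and $L/4$ labels. Run FINISH with this pair.
> 5. Return the classifier that follows the output of FINISH on $\Delta$ and follows $V$ elsewhere.

If a required choice does not exist, the algorithm returns an arbitrary classifier.

### C.2 Proof of Theorem 2

Condition on the events of Lemmas 1 and 2. The query bounds follow from Lemma 2(a) and the caps in the algorithm.

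Suppose the run is $\theta$-bounded. By Lemmas 1 and 2(c), and since $G\le d$ in those epochs, Step 1 is not interrupted before epoch $i^*$ ends. The definition of $i^*$ gives $2^{-i^*}=O(\lambda\nu+\epsilon)$. Lemma 2(b) then gives $z=O(\theta\lambda\rho\epsilon)$.

By Fact 1(ii), the estimate in Step 2 is valid except with probability $\delta/10$. If $\bar z\le\epsilon$, we are done, since $V$ agrees with $h^*$ off $\Delta$. Otherwise $z\ge\bar z/8$, and
$$1/\alpha=O(\theta\lambda\rho),\qquad \operatorname{err}_Q(h^*)/\alpha\le\nu/(z\alpha)=O(\rho).$$

Apply Fact 1(ii) to each $H_k$, with confidence $\delta/(10(k+2)^2)$. Except with probability $\delta/10$, we get $\operatorname{err}_Q(f)\le\eta$ and
$$\eta=O(\alpha+\operatorname{err}_Q(h^*)+d\ell/L).$$
Since $d\ell/L\le1/(b\lambda)$, it follows that $\eta/\alpha=O(\rho+\theta\rho/b)$.

Put $\xi=\max\{1,\rho(\theta+\rho)/b\}$. Then $M=O(\lambda b\xi+\xi^2)=O(\lambda b\xi^2)$. For $t=\lfloor2\log\xi\rfloor$, we have $t\le2\Psi(b)$ and $2^{-t}M=O(\lambda b)$. So the pair $(d,t)$ fits both budgets, and Step 4 chooses some $D\ge d$.

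By Lemma 3, the final error is at most $\nu+10\alpha z\le\nu+\epsilon$. The failure probabilities sum to less than $\delta$. ∎

### C.3 The Subroutine FOCUS

FINISH works on a pool $U$ of $\lceil cD/\alpha^4\rceil$ draws from $Q$, with hidden labels. Let $P$ be the uniform distribution on the indices of the pool. Let $\mathcal C\subseteq H^D$ contain one hypothesis for each behavior on $U$, so $\log|\mathcal C|=O(D\log(1/\alpha))$. When $D\ge d$, we identify $h^*$ with its representative. Define
$$A_h=\{x\in U:h(x)\ne f(x)\},\qquad Y=\{x\in U:\text{the hidden label of }x\text{ differs from }f(x)\}.$$

For $\Gamma\subseteq Z\subseteq U$, write $R_h=(A_h\cap Z)\setminus\Gamma$ and $r_h=P(R_h)$. Call $h$ *active* if $r_h>\alpha$. Call $\Gamma$ *good for $Z$* if
$$P(R_{h^*}\cap Y)\le r_{h^*}/4+\alpha .$$

The next lemma finds a small region outside which the sets $R_h$ overlap little.

**Lemma 4.** *For every distribution $\mu$ on $\mathcal C$ and every $p>0$, there is a union $\Gamma$ of at most $1/\alpha$ sets $A_g\cap Z$ such that*
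$$P(\Gamma)\le p\ln(1+1/\alpha)\quad\text{and}\quad \mathbb E_P[\phi^2]\le2/p,\qquad\text{where }\ \phi=\sum_{h\text{ active}}\mu(h)\frac{\mathbf 1_{R_h}}{r_h}.$$

*Proof.* Consider the sets $\Gamma$ that can be built from $\emptyset$ by repeatedly adding $A_g\cap Z$ for a currently active $g$. Each uses at most $1/\alpha$ additions. Among them, minimize
$$P(\Gamma)/p+\sum_h\mu(h)\ln(1+r_h/\alpha).$$
Comparison with $\emptyset$ gives the bound on $P(\Gamma)$.

For active $g$, adding $R_g$ cannot lower the objective. Using $-\ln(1-x)\ge x$, we get
$$\frac{r_g}p\ge\sum_h\mu(h)\frac{P(R_h\cap R_g)}{r_h+\alpha}\ge\frac12\,\mathbb E_P[\phi\mathbf 1_{R_g}].$$
Multiply by $\mu(g)/r_g$ and sum over active $g$. ∎

FOCUS$(Z,K,t)$, for $K\ge2$, repeatedly raises the weight of a light set of hypotheses, in the manner of Clarkson (1995). If $Z$ is empty, it returns $\emptyset$. Otherwise it gives each member of $\mathcal C$ weight 1 and runs
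$$N=\lceil c(\log|\mathcal C|/\log K+\log(1/\delta))\rceil$$
rounds of the following.

1. Let $\mu$ be the normalized weights. Take $\Gamma$ from Lemma 4 with $p=cK^2\eta$.
2. Draw a sequence of $\lceil P(Z)/\alpha\rceil$ independent uniform points of $Z$. Cut it into $2^t$ consecutive blocks of nearly equal size.
3. Find the first block that meets $R_{h^*}$, or the last block if none does. This is a binary search with $t$ tests at level $D$, each testing the labels of $f$ on the points of a prefix that lie outside $\Gamma$. Query LABEL on the block found.
4. Let $S$ be the set of active $h$ for which this block contains a point of $R_h\cap Y$ whose position in the sequence is at most $\lceil P(Z)/r_h\rceil$. If $\mu(S)\le1/(200K)$, multiply the weights in $S$ by $K$.

FOCUS returns the regions $\Gamma$ of $J=\lceil\log(100/\delta)\rceil$ rounds, chosen independently and uniformly.

**Lemma 5.** *FOCUS makes at most $Nt$ tests and $O(N(1+2^{-t}P(Z)/\alpha))$ LABEL queries. Each returned region has mass $O(K^2\eta\ell)$. If $D\ge d$ and $P(Y)\le2\eta$, then with probability at least $1-\delta/50$, some returned region is good for $Z$.*

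*Proof.* Only the last claim needs an argument. Fix a round and condition on the past.

For active $h$, we have $\lceil P(Z)/r_h\rceil\le2P(Z)/r_h$. A union bound gives $\Pr[h\in S]\le2P(R_h\cap Y)/r_h$. By Cauchy–Schwarz and Lemma 4,
$$\mathbb E[\mu(S)]\le2\,\mathbb E_P[\phi\mathbf 1_Y]\le2\sqrt{4\eta/p}=\frac4{K\sqrt c}.$$
So $\mu(S)>1/(200K)$ with probability at most $1/20$.

Suppose $\Gamma$ is not good. Then $h^*$ is active, and more than a quarter of $R_{h^*}$ lies in $Y$. With probability at least $1-1/e$, the sequence meets $R_{h^*}$ within its first $\lceil P(Z)/r_{h^*}\rceil$ positions. Given this, the first such point is uniform in $R_{h^*}$, and it lies in the labeled block. So the weight of $h^*$ is raised with probability at least
$$(1-1/e)/4-1/20>1/10.$$

Each round multiplies the total weight by at most $1+1/200\le2^{1/100}$. If $h^*$ is raised $j$ times, then $K^j\le|\mathcal C|2^{N/100}$. Hence $j\le N/50$.

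The probability that at least $N/2$ rounds are not good is therefore at most
$$\Pr\big[\operatorname{Bin}(\lceil N/2\rceil,1/10)\le N/50\big]=e^{-\Omega(N)}\le\delta/100 .$$
Otherwise, the $J$ chosen rounds all fail to be good with probability at most $2^{-J}\le\delta/100$. ∎

### C.4 Proof of Lemma 3

If $2^t\ge\alpha^{-1/6}$, FINISH applies Proposition 1 with accuracy $2^{-6t}\le\alpha$ and uses no labels. Otherwise it draws the pool and proceeds as follows.

1. If $\eta\le\alpha^{1/3}$, call FOCUS$(U,2\alpha^{-1/12},t)$ to get a list of regions. Otherwise let the list contain only $U$.
2. For each $Z$ on the list, call FOCUS$(Z,2,0)$. Let $\mathcal G$ be the collection of regions returned by these calls, $\bar\Gamma$ their union, and $\sigma=P(\bar\Gamma)$. If $\sigma=0$, return $f$.
3. Use Proposition 1 on $P(\cdot\mid\bar\Gamma)$ to find $\hat h$ with $P(\{\hat h\ne h^*\}\cap\bar\Gamma)\le2^{-t}\sigma$. If $t=0$, take $\hat h=f$.
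4. Put $\gamma=\min\{1/4,2^t\alpha/\sigma\}$. Label $m=\lceil c_1\sigma D\ell/(\gamma\alpha)\rceil$ independent uniform points of $\bar\Gamma$, and return the candidate $\hat q$ defined next.

A *candidate* equals some $h\in\mathcal C$ on some $\Gamma\in\mathcal G$, and equals $f$ elsewhere. For a candidate $q$, define
$$X(q)=P(\{q\text{ errs}\}\cap\bar\Gamma)-P(\{\hat h\text{ errs}\}\cap\bar\Gamma),\qquad v(q)=P(\{q\ne\hat h\}\cap\bar\Gamma).$$
The learner can compute $v(q)$. Let $\hat X(q)$ be $\sigma$ times the average loss difference between $q$ and $\hat h$ on the $m$ labeled points. The output $\hat q$ minimizes $\hat X(q)+\gamma v(q)$. It extends to $\mathcal X$ by reading each $A_g$ as $\{x\in\mathcal X:g(x)\ne f(x)\}$.

**Costs.** The call in Step 1 has $\log K=\Omega(\log(1/\alpha))$, so it runs only $O(D)$ rounds. It uses $O(Dt)$ tests and $O(D2^{-t}/\alpha)$ labels. Its regions have mass $O(\alpha^{-1/6}\eta\ell)=O(2^{-t}\ell)$.

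If that call is skipped, then $2^{-t}M\ge\alpha^{1/6}\alpha^{-4/3}\ge1/\alpha$. In both cases every listed $Z$ has $P(Z)/\alpha=O(\ell2^{-t}M)$.

Step 2 makes $O(\ell)$ calls of $O(D\ell)$ rounds each. It uses no tests and $O(D\ell^32^{-t}M)$ labels, and it gives $\sigma=O(\ell^3\eta)$. Step 3 uses $O(Dt)$ tests.

In Step 4, $1/\gamma\le4+2^{-t}\sigma/\alpha$. Also $\eta/\alpha\le\sqrt M\le2^{-t}M$, because $2^t\le\alpha^{-1/2}\le\sqrt M$. Therefore
$$m=O\big(D\ell^4\eta/\alpha+D\ell^72^{-t}\eta^2/\alpha^2\big)=O(D\ell^72^{-t}M).$$

**Generalization.** The region of a candidate is an intersection of at most two sets, each a union of at most $1/\alpha$ sets $A_g$. So all possible outputs lie in a family determined by $f$ and $H^D$ before the pool is drawn.

By Fact 1(i), the logarithm of its number of behaviors on $2|U|$ points is $O(D\alpha^{-1}\log(c/\alpha))$. By Fact 1(iii), except with probability $\delta/50$, pool error and $Q$-error differ by at most $\alpha$ on this family and on $f$ and $h^*$. In particular $P(Y)\le2\eta$. It remains to bound the excess pool error by $8\alpha$.

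**A good candidate.** By Lemma 5, except with probability $\delta/25$, some listed $Z$ is good for $U$ and some $\Gamma\in\mathcal G$ is good for that $Z$. (The set $U$ is good for itself.) Put $r=P(A_{h^*}\setminus\Gamma)$. Adding the two defining inequalities gives
$$P((A_{h^*}\cap Y)\setminus\Gamma)\le r/4+2\alpha.$$

Let $q^*$ equal $h^*$ on $\Gamma$ and $f$ elsewhere. It differs from $h^*$ only on $A_{h^*}\setminus\Gamma$. There, $q^*$ errs exactly on $Y$, and $h^*$ errs exactly off $Y$. Hence
$$\operatorname{err}_U(q^*)-\operatorname{err}_U(h^*)=2P((A_{h^*}\cap Y)\setminus\Gamma)-r\le4\alpha-r/2.\tag{3}$$
This settles the case $\sigma=0$. Otherwise, unless Step 3 fails, we also have $v(q^*)\le r+2^{-t}\sigma$.

**Selection.** There are $2^{O(D\ell)}$ candidates. Each $\hat X(q)$ averages $m$ independent terms with mean $X(q)$, absolute value at most $\sigma$, and second moment $\sigma v(q)$. By Bernstein's inequality, except with probability $\delta/50$, every candidate satisfies
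$$|\hat X(q)-X(q)|\le O\Big(\sqrt{\sigma v(q)D\ell/m}+\sigma D\ell/m\Big)\le\gamma v(q)+\alpha .$$
By the choice of $\hat q$ and of $\gamma$,
$$X(\hat q)\le X(q^*)+2\gamma v(q^*)+2\alpha\le X(q^*)+r/2+4\alpha .$$

All candidates agree outside $\bar\Gamma$, so the same inequality holds for their pool errors. Adding (3) gives $\operatorname{err}_U(\hat q)\le\operatorname{err}_U(h^*)+8\alpha$. The failure probabilities sum to less than $\delta/4$. ∎

## D Lower Bounds

### D.1 Proof of Proposition 2

We first construct a sparse set system by random choice and deletion, in the style of Erdős and Hajnal (1966).

**Lemma 6.** *For every finite set $\Omega$ and every $\zeta\in(0,1)$, there are an integer $n$ and a family of subsets of $\Omega\times[n]$, called tiles, with these properties.*

*(i) Each tile projects injectively to $\Omega$.*

*(ii) Distinct tiles share at most one element.*

*(iii) For every $W\subseteq\Omega\times[n]$, some collection of at most $n$ disjoint tiles inside $W$ leaves at most $\zeta n|\Omega|$ elements of $W$ uncovered.*

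*Proof.* Let $q=|\Omega|$. For each nonempty $A\subseteq\Omega$, draw $\lceil32q\zeta^{-q}\rceil n$ independent sets $\{(a,i_a):a\in A\}$, with the $i_a$ independent and uniform in $[n]$.

A *box* is a choice of $A$ and of sets $W_a\subseteq[n]$ with $|W_a|>\zeta n$ for $a\in A$. There are at most $2^{qn}$ boxes. A box contains at least $32qn$ of the draws for $A$ in expectation. It contains fewer than $16qn$ with probability at most $e^{-4qn}$.

Two draws share two elements with probability at most $q^2/n^2$. So the expected number of such pairs is bounded independently of $n$. For large $n$, some outcome has fewer than $n$ such pairs and at least $16qn$ draws for $A$ in every box with index set $A$.

Delete one draw from each such pair, and call the rest tiles. Now (i) and (ii) hold, and every box still contains a tile that meets each of its fibers.

For (iii), repeatedly form the box consisting of all fibers with more than $\zeta n$ uncovered elements of $W$, and take such a tile. The largest uncovered fiber shrinks each time, so at most $n$ tiles are taken. ∎

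**The class.** Put $\zeta=2^{-s-3}/|\mathcal C|$ and $\Omega_0=\mathcal C$. Apply Lemma 6 repeatedly to get $\Omega_j=\Omega_{j-1}\times[n_j]$ with its tiles, for $j=1,\dots,s$. Let $\pi_j:\Omega_s\to\Omega_j$ be the projection.

A *cell of level $j$* is a set
$$\{v\in\Omega_s:\pi_i(v)\in e_i\text{ for }i=j+1,\dots,s\},$$
where each $e_i$ is a tile of $\Omega_i$. By (i) and downward induction, $\pi_j$ is injective on each cell of level $j$.

Any two cells are nested or share at most one element. Indeed, if neither defining sequence extends the other, take the largest $i$ at which their tiles differ. Both cells lie in one cell of level $i$, so $\pi_i$ maps their intersection injectively into the intersection of two distinct tiles.

Add a new point $x_S$ to the domain for each cell $S$. For $v\in\Omega_s$, let $h_v$ equal $\pi_0(v)$ on $\mathcal X_0$, and let $h_v(x_S)=+1$ exactly when $v\in S$. Put $H=\{h_v:v\in\Omega_s\}$.

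If three new points were shattered, two of their cells would share two elements without being nested. So $\operatorname{VC}(H)\le\operatorname{VC}(\mathcal C)+2$.

**The oracle.** Assume the learner makes exactly $s$ SEARCH queries, adding dummy queries if needed. For target $h_v$, the oracle maintains a cell $S\ni v$, initially the cell $\Omega_s$ of level $s$.

Suppose $S$ has level $j$ and the query is $V$. Split $S$ into $\{v'\in S:h_{v'}\in V\}$ and the rest. Tile the image of each part under $\pi_j$ as in (iii), by a fixed rule. This gives at most $2n_j$ disjoint cells of level $j-1$, each inside one part. Number them by a fixed rule.

If $v$ lies in none of these cells, call $v$ *lost* and give arbitrary valid answers from then on. Otherwise replace $S$ by the cell containing $v$. Answer $\bot$ if that cell lies in the first part, and $(x_S,+1)$ if it lies in the second. Both answers are valid. Given the history, the answer is determined by the number of the cell.

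**The simulation.** Fix $g\in\mathcal C$, the learner's coins, and all draws from $\mathcal D_g$. There are $n_1\cdots n_s$ indices $v$ with $\pi_0(v)=g$.

At most $\prod_{i>j}2n_i$ sequences of cell numbers reach level $j$, and each loses at most $2\zeta|\Omega_j|$ indices there. So the number of lost indices is at most
$$\sum_{j=1}^s2^{s-j+1}\zeta|\Omega_s|\le2^{s+1}\zeta|\mathcal C|\,n_1\cdots n_s=\tfrac14\,n_1\cdots n_s .$$
Distinct indices above $g$ that are not lost have distinct sequences, because $\pi_0$ is injective on the final cell.

The LABEL-only learner runs the given learner and guesses each cell number uniformly from $[2n_j]$. If the guessed cell does not exist, it stops. It follows each valid sequence with probability $2^{-s}/(n_1\cdots n_s)$.

Its success probability is therefore at least $2^{-s}$ times the fraction of indices above $g$ that are not lost and on which the given learner succeeds. Averaging over coins and draws gives at least $2^{-s}(1/2-1/4)$. ∎

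### D.2 Proof of Theorem 3

Put $b'=2^{13}b\log(1/\epsilon)$. We construct three instances. On them, success with probability at least $1/2$ forces, respectively,
$$s+2=\Omega(d\Psi_1(b')),\qquad s+2\ge d\log\frac{2\theta\rho}{b'},\qquad s+2\ge\frac d8\log\frac{2\rho^2}{b'} .\tag{4}$$
Since $\rho(\theta+\rho)\le2\max\{\theta\rho,\rho^2\}$, the largest of these is $\Omega(d\Psi(b'))$. Each instance is needed only when its bound is positive.

In each case we apply Proposition 2. Its new points have probability zero, so disagreement coefficients do not change. It is thus enough to consider a LABEL-only learner that succeeds with probability at least $2^{-s-2}$ on every target.

Each instance has a dummy point of mass at least $1/2$, which all hypotheses label $-1$. Its label is flipped with the probability that makes the target's total error exactly $\nu$. This probability is at most $1/4$, so the target is Bayes optimal.

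**Trees.** Let $B\ge4$ and $\kappa\ge1$ be integers, and let $z\le1/2$ satisfy
$$(2B)^\kappa\log B\le z/\epsilon.\tag{5}$$
A Hamming ball of radius $d/\log B$ in $[B]^d$ has at most $4^d$ elements. Greedy selection gives a code with at least $(B/4)^d$ words, at pairwise distances greater than $d/\log B$.

The domain consists of pairs $(a,u)$ with $a\in[d]$, $u\in[B]^j$ and $1\le j\le\kappa$. Such a point has mass $z(2B)^{-j}/d$, so the total mass is at most $z$. A target is a sequence of codewords $w^1,\dots,w^\kappa$. It is positive exactly at the points $(a,(w_a^1,\dots,w_a^j))$, and labels on the trees are noiseless.

No two points with the same $a$ are shattered, so the VC dimension is at most $d$. Targets that first differ at depth $j$ are at distance greater than $2z(2B)^{-j}/\log B$. By (5), this is at least $2\epsilon$, so no classifier succeeds for two targets.

Targets that share their first $j-1$ codewords have a disagreement region of mass at most
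$$\sum_{i\ge j}B^{i-j+1}z(2B)^{-i}\le2Bz(2B)^{-j}.$$
Hence the disagreement coefficient at scale $2\nu+2\epsilon$ is at most $\min\{B\log B,\ z/(2\nu+2\epsilon)\}$.

Fix the learner's coins, the unlabeled draws and the dummy labels, all of which are independent of the target. The learner labels at most $db$ distinct tree points, and at most $d\kappa$ of them are positive. It therefore has at most $(eb)^{d\kappa}$ possible transcripts, and it succeeds on at most that many targets. There are at least $(B/4)^{d\kappa}$ targets, so
$$s+2\ge d\kappa\log\frac B{4eb}.\tag{6}$$

For the first bound in (4), take
$$z=\tfrac12,\qquad B=\lfloor\theta/\log\theta\rfloor,\qquad\kappa=\lfloor\log(1/(2\epsilon))/\log(2\theta)\rfloor.$$
Since $\theta\le1/(4\epsilon)$, we have $\kappa\ge1$ and $\kappa=\Omega(\log(1/\epsilon)/\log\theta)$. Condition (5) holds, $B\log B\le\theta$, and $B/(4eb)\ge\theta/b'$. Now (6) gives the bound.

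For the second bound, take
$$z=2\theta(\nu+\epsilon),\qquad B=\lfloor\theta\rho/\log(\theta\rho)\rfloor,\qquad\kappa=1.$$
Condition (5) holds because $z/\epsilon=2\theta\rho$. The coefficient is at most $z/(2\nu+2\epsilon)=\theta$, and $B/(4eb)\ge2\theta\rho/b'$. Again (6) gives the bound.

**Noisy codewords.** Suppose $2\rho^2>b'$. Put
$$B=\Big\lfloor\frac{\nu}{2\epsilon\sqrt b}\Big\rfloor\ge\frac{\rho}{8\sqrt b},\qquad\gamma=\frac{B\epsilon}{2\nu}\le\frac1{4\sqrt b}.$$
Give each point of $[d]\times[B]$ mass $2\nu/(dB)$. Greedily choose at least $(B/4)^{d/2}$ words of $[B]^d$ at pairwise distances greater than $d/2$. Target $w$ is positive exactly at the points $(a,w_a)$. The label of each draw in $[d]\times[B]$ is flipped independently with probability $1/2-\gamma$.

The VC dimension is at most $d$, and the disagreement coefficient is at most 1. The excess errors of any classifier against two distinct targets sum to more than $2\gamma\cdot2\nu/B=2\epsilon$. So the events $E_w$, that the output succeeds for target $w$, are disjoint.

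Let $\mathbb P_w$ be the law of the interaction under target $w$. Let $\mathbb P_0$ be its law when the labels on $[d]\times[B]$ are fair coins. Each label multiplies the second moment of the likelihood ratio under $\mathbb P_0$ by at most $1+4\gamma^2$. By Cauchy–Schwarz,
$$2^{-2s-4}\le\mathbb P_w(E_w)^2\le(1+4\gamma^2)^{db}\,\mathbb P_0(E_w)\le2^{d/2}\,\mathbb P_0(E_w).$$
Summing over $w$ gives
$$s+2\ge\frac d4\log\frac B8\ge\frac d8\log\frac{\rho^2}{2^{12}b},$$
which implies the third bound in (4). ∎
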